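\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sig}{\operatorname{sig}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\thS}{\theta^*}
\newcommand{\thO}{\theta^\circ}
\newcommand{\rS}{r^{\mathrm{S}}}
\newcommand{\rO}{r^{\mathrm{O}}}
\newcommand{\eps}{\varepsilon}

\title{TD(0) with a Single Sigmoid Neuron Can Converge\\
More Slowly Than Every Computable Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

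\begin{document}
\maketitle

\begin{abstract}
With linear function approximation, unaltered TD(0) has explicit convergence rates in expectation and with high probability. We show that no general theorem of this kind exists once the linear output is passed through a logistic function. For every rational discount factor in $(0,1)$ and every rational stepsize exponent in $(3/4,1]$, we construct one finite on-policy problem with rational data. From every starting point, TD(0) converges with positive probability to a certain exponentially stable equilibrium. Conditioned on this event, the probability of a fixed error decays more slowly than every computable rate. The cause is that the noisy iterates can carry out an arbitrarily long computation inside a bounded set. With a second reward function, it is undecidable whether the value estimates converge, given a starting point and a stepsize offset. The results hold for iid samples and along a single trajectory. The rewards are specially tuned, and the neuron is not required to represent the true value function.
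\end{abstract}

\section{Introduction}

Temporal Difference (TD) learning estimates the value function of a policy from observed transitions. In practice its simplest form, TD(0), is run with a parameterized function, without projections, and with stepsizes chosen in ignorance of the problem. A finite sample analysis asks how many transitions this algorithm needs to reach its limit.

Dalal, Sz\"or\'enyi, Thoppe and Mannor \cite{dalal} answered the question for the linear model $\theta^\top\phi(s)$. They bounded the mean squared error. They also showed that, with probability $1-\delta$, every iterate after time $N(\epsilon,\delta)$ is within $\epsilon$ of the limit, where $N$ is polynomial in $1/\epsilon$ and $\ln(1/\delta)$. They regarded this as a step towards nonlinear models such as neural networks. In particular, they outlined how one might obtain both kinds of rate when the limiting Ordinary Differential Equation (ODE) has several stable points.

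Nonlinear TD(0) need not converge \cite{tvr}, so the natural aim is a rate for those runs that converge to a given stable point. We prove that this aim cannot be met in general. It already fails for a single logistic neuron, however weak a computable rate one is willing to accept.

\subsection{Existing Literature}

The linear theory now covers Markovian samples and much sharper concentration; see \cite{brs,sy,cmz,lo}. Guarantees for nonlinear models rely on further structure. For a reversible chain the limiting ODE is a gradient flow \cite{ollivier}. Other results assume a well-conditioned tangent kernel \cite{bb}, a large output scale or a nearly linear network \cite{cai,al,zhang}, or entropy produced by injected noise \cite{ski}. The concentration bound of \cite{tb} applies to general nonlinear stochastic approximation. It is conditioned on an iterate lying in a bounded part of the domain of attraction at a given time, and does not estimate how long the algorithm takes to get there. The negative results in \cite{tvr,bb} exhibit divergence for purpose-built approximators. They do not concern the speed of convergent runs.

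It is well known that smooth dynamical systems can simulate Turing machines \cite{moore,branicky}. Polynomial ODEs can do so \cite{gcb}, even on a sphere \cite{cmp}, and an analytic system can have a non-computable basin of attraction \cite{gz}. The closest result for a learning rule is due to Andrade, Frongillo and Piliouras \cite{afp}. They prove that the replicator ODE in matrix games is Turing complete; their discrete-time result covers bounded machines. Abbe and Sandon \cite{as} emulate circuits by stochastic gradient descent on networks that grow with the circuit. Non-computable convergence rates also occur in the ergodic theorem \cite{vyugin}.

Several of our tools are borrowed. The clock and the pair of registers in our machine follow \cite{branicky}. Prescribing Taylor coefficients to realize a vector field on a slow manifold is the method used for parabolic equations in \cite{polacik}. Our treatment of the noise is the standard Poisson equation argument \cite{bmp}.

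\subsection{Our Contributions}

We consider stepsizes $\alpha(n+1)^{-\sigma}$ with rational $\sigma\in(3/4,1]$. This includes the choice $1/(n+1)$ in the concentration bound of \cite{dalal}. For each such $\sigma$ and each rational discount factor, we give one finite problem on which no computable rate holds, either in expectation or with high probability, conditioned on convergence to a stable equilibrium. For rational starting points and rational $\alpha$, the probability of that convergence is itself a non-computable number.

These statements follow from a simulation theorem for the TD(0) iterates themselves. Its main difficulty is precision. The iterates must store unboundedly much information in a bounded set, yet finitely many rewards reproduce a desired vector field only approximately, and every update is noisy. We resolve this by running the computation at an ever smaller scale around a degenerate equilibrium. There, finitely many Taylor coefficients determine the motion with ever better relative accuracy. The memory is stored in winding numbers, so the remaining errors add up without being amplified.

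\section{Problem Setup}

Fixing the policy in a Markov Decision Process leaves a Markov chain with rewards. A \emph{problem} consists of an ergodic transition matrix $P$ on $S<\infty$ states, features $\phi(s)\in\R^d$, rewards $r(s)$, and a discount factor $\gamma\in(0,1)$. Let $\nu$ be the stationary distribution. The value estimate is
\[
V_\theta(s)=\sig(\theta^\top\phi(s)),\qquad \sig(x)=1/(1+e^{-x}).
\]
Given samples $\xi_n=(s_n,s_n')$, TD(0) is the recursion
\begin{equation}\label{eq:td}
\theta_{n+1}=\theta_n+\alpha_nH(\theta_n,\xi_n),\qquad
H(\theta,(s,s'))=[r(s)+\gamma V_\theta(s')-V_\theta(s)]\nabla V_\theta(s).
\end{equation}
The function $H$ is bounded and Lipschitz in $\theta$. Throughout we assume the following.
\begin{enumerate}[label=$\mathcal{A}_\arabic*$.]
\item The stepsizes are $\alpha_n=\alpha(n+1)^{-\sigma}$ with $\alpha>0$.
\item Either the $\xi_n$ are iid with law $\pi(s,s')=\nu(s)P(s,s')$, or $(s_n)$ is a stationary trajectory of $P$ and $s_n'=s_{n+1}$.
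\end{enumerate}
Let $\cF_n$ be generated by $\xi_0,\dots,\xi_{n-1}$. The limiting ODE is $\dot\theta=h(\theta)$, where $h(\theta)=\sum_\xi\pi(\xi)H(\theta,\xi)$.

A \emph{computable rate} is a nonincreasing sequence of positive rationals that tends to $0$ and is produced by an algorithm. Rational versions of $1/n$, $1/\ln\ln n$ and the reciprocal of the inverse Ackermann function are examples.

A \emph{counter machine} has $k$ counters holding nonnegative integers, and instructions labelled $0,\dots,L$. Instruction $0$ halts. Every other instruction does one of two things. It may change one counter by $\pm1$ and jump to a fixed label. Or it may test whether one counter is zero and jump accordingly. Programs are written so that a zero counter is never decremented. On input $c$, the machine starts at instruction $1$, with $c$ in counter $1$ and $0$ in the others.

Such machines compute all partial computable functions \cite{minsky}. We fix a machine $\cU$ that, on input $2^e(2j+1)$, runs the $e$-th Turing machine on $j$ and leaves its output in counter $2$. Let $T_c\in[1,\infty]$ be the number of steps $\cU$ takes on input $c$. It is undecidable whether $T_c<\infty$. When $T_c$ is finite, it is at least the output.

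\section{Main Results}

Our first result concerns a single problem and a single run of the algorithm.

\begin{theorem}[No Computable Rate for TD(0)]\label{thm:rate}
Fix rationals $\gamma\in(0,1)$ and $\sigma\in(3/4,1]$. There is a problem with discount factor $\gamma$, positive rational transition probabilities, integer features and rational rewards, together with an exponentially stable equilibrium $\thS$ of its limiting ODE and a rational $\epsilon_0>0$, for which the following holds.

Under $\mathcal{A}_1$ and $\mathcal{A}_2$, for every $\theta_0\in\R^d$ and every $\alpha>0$, the event $\cC=\{\theta_n\to\thS\}$ has positive probability. Moreover, every computable rate $(a_n)$ satisfies
\[
\Pr\{\|\theta_n-\thS\|>\epsilon_0\mid\cC\}\ge a_n\qquad\text{for all sufficiently large }n.
\]
\end{theorem}

The left side tends to $0$ by the definition of $\cC$. For the same reason,
\[
N(\epsilon,\delta)=\min\big\{N:\ \Pr\{\|\theta_n-\thS\|\le\epsilon\ \ \forall n\ge N\mid\cC\}\ge1-\delta\big\}
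\]
is finite for all $\epsilon,\delta>0$. In the linear case $\cC$ has probability one, and this is the quantity bounded in \cite{dalal}.

\begin{corollary}[Sample Complexity, Expectation and Success Probability]\label{cor:main}
In the setting of Theorem~\ref{thm:rate}:
\begin{enumerate}[(a)]
\item For every computable $F:\mathbb{N}\to\mathbb{N}$, we have $N(\epsilon_0,1/j)>F(j)$ for all large $j$.
\item For every computable rate, $\E[\|\theta_n-\thS\|^2\mid\cC]\ge a_n$ for all large $n$.
\item If $\theta_0$ and $\alpha$ are rational, then $\Pr\{\cC\}$ is not a computable real number.
\end{enumerate}
\end{corollary}

Theorem~\ref{thm:rate} is driven by rare runs in which the noise happens to load a long-running program. Our second result shows that a program, once loaded, is executed correctly with high probability.

\begin{theorem}[TD(0) Runs Every Program]\label{thm:sim}
Fix $\gamma$ and $\sigma$ as above. There are a positive rational matrix $P$, integer features $\phi$, and two rational reward vectors $\rS$ and $\rO$ with the following properties. There are a point $\thO$, a rational $\epsilon_0>0$, and an exponentially stable equilibrium $\thS\ne\thO$ of the limiting ODE for $\rS$. For each of the two reward vectors there is a bounded computable sequence of rational points $\theta^{(c)}$, $c\ge0$.

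Under $\mathcal{A}_1$ and $\mathcal{A}_2$, for each $\alpha>0$ there is an integer $K$ such that, whenever
\[
n_0\ge K^{c+1}\qquad\text{and}\qquad\|\theta_{n_0}-\theta^{(c)}\|\le K^{-(c+1)},
\]
the following holds with probability at least $1-K/n_0$ given $\cF_{n_0}$. The iterates are bounded, and:
\begin{enumerate}[(a)]
\item If $T_c=\infty$, then $\theta_n\to\thO$.
\item If $T_c<\infty$ and $r=\rS$, then $\theta_n\to\thS$, but $\|\theta_n-\thS\|>\epsilon_0$ for $n_0\le n\le n_0+T_c/\alpha$.
\item If $T_c<\infty$ and $r=\rO$, then $V_{\theta_n}$ does not converge.
\end{enumerate}
\end{theorem}

The letters S and O stand for ``settle'' and ``oscillate''.

\begin{corollary}[Convergence Is Undecidable]
Take the problem with rewards $\rO$ and let $\alpha=1$. Given a rational point and an integer $n_0$, start TD(0) at that point with stepsizes $(n+n_0+1)^{-\sigma}$. No algorithm distinguishes the inputs for which $V_{\theta_n}$ converges with probability at least $0.99$ from those for which it does so with probability at most $0.01$.
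\end{corollary}

\begin{proof}
Applied to $\theta^{(c)}$ and $n_0=100K^{c+1}$, such an algorithm would decide whether $T_c<\infty$.
\end{proof}

\begin{remark}[Comparison to \cite{dalal}]
The high-probability bound there uses iid samples, the stepsizes $1/(n+1)$, and bounded features and rewards. Theorem~\ref{thm:rate} includes this setting, with only the approximator changed. Dividing the features by a constant, or multiplying both the rewards and the output of the neuron by a constant, amounts to changing $\alpha$. Thus the normalization $\|\phi\|\le1/2$, $|r|\le1$ can also be met, by a neuron with a fixed output scale.
\end{remark}

\begin{remark}[Local rates]
The equilibrium $\thS$ is exponentially stable, so nothing unusual happens near it. The obstruction is the time needed to arrive there. Theorem~\ref{thm:rate} shows that the conditioning on a late iterate in \cite{tb} cannot, in general, be replaced by conditioning on convergence.
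\end{remark}

\section{Proof of Theorem~\ref{thm:sim}}

\subsection{Outline of Approach}

Near $\thO$, the slowly moving part of the iterate is written as $\rho\cdot(1,z)$. The vector $z$ is the state of a machine, and $\rho>0$ is the scale at which it runs. The machine will feel errors of size $O(\rho)$. It makes $\rho$ decay while it computes, so their total effect is small. If it halts, it lets $\rho$ grow again. Table~\ref{tab} lists the stages.

\begin{table}[h]
\centering
\begin{tabular}{c|c|c|c}
\hline
Stage & Scale $\rho$ & State $z$ & Iterate\\
\hline
Computing & Decays & One instruction per clock cycle & Approaches $\thO$\\
Halted & Grows to $1$ & Idle & Leaves $\thO$\\
Final & Close to $3$ & Settles or rotates & Tends to $\thS$ or oscillates\\
\hline
\end{tabular}
\caption{Stages of a run. The last two occur only if the program halts.}\label{tab}
\end{table}

Part I builds the machine as a polynomial ODE. Part II realizes it in the limiting ODE of TD(0), and Part III treats the sampling noise. Proofs of the four lemmas are in the appendices. The letter $C$ denotes constants that may change from line to line and never depend on the input $c$.

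\subsection{Part I -- A Polynomial Counter Machine}

\begin{lemma}[A Machine That Tolerates Errors]\label{lem:machine}
There is an integer $p$ such that, for each of two variants S and O, there are polynomial maps $f:\R^{1+p}\to\R$ and $g:\R^{1+p}\to\R^p$ with rational coefficients, numbers $R,\eps>0$, a rational $\bar\rho\in(0,1)$, and a bounded computable sequence $z_c\in\R^p$ with the following property.

Put $\rho_c=\bar\rho\,1000^{-c}$ and let $0<\eps'\le\eps$. Let $(\rho(\tau),z(\tau))$ be a locally Lipschitz path in $(0,4]\times\{\|z\|\le R\}$, defined on an interval starting at $0$. Suppose that
\begin{gather}
|\rho(0)-\rho_c|<\rho_c/2,\qquad\|z(0)-z_c\|<\rho_c,\label{eq:start}\\
|\rho'/\rho-f(\rho,z)|+\|z'-g(\rho,z)\|\le\eps'\rho\quad\text{almost everywhere}.\label{eq:run}
\end{gather}
Then $\rho\le3.5$ and $\|z\|\le R-1$ throughout, and $\rho\le1$ for $\tau\le T_c$. If the path is defined on $[0,\infty)$, then also:
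\begin{enumerate}[(a)]
\item If $T_c=\infty$, then $\rho\to0$.
\item If $T_c<\infty$ in variant S, then $\limsup\|(\rho,z)-(\rho^\sharp,z^\sharp)\|\le C\eps'$. Here $(\rho^\sharp,z^\sharp)$ is a zero of the field $(\rho f,g)$ with Hurwitz Jacobian. It does not depend on $c$, and $\rho^\sharp>2.9$.
\item If $T_c<\infty$ in variant O, then $\rho z$ does not converge.
\end{enumerate}
\end{lemma}

We now shrink the set $\{\rho=0\}$ to a point. Since $\sigma>3/4$, we can fix $\eta$ and then an integer $D\ge1$ with
\begin{equation}\label{eq:eta}
(1-\sigma)(1+2/D)<\eta<\sigma-1/2.
\end{equation}
Take $D$ to be at least the degrees of $f$ and $g$ in both variants. Let $q=p+1$. For $x=\rho\,(1,z)\in\R^q$, define
\[
X(x)=\rho^{D+1}\big(f(\rho,z),\ f(\rho,z)z+g(\rho,z)\big).
\]
This is a polynomial in $x$ with rational coefficients, all of whose monomials have degree at least $D+1$. Let $G$ be its largest degree over the two variants. Suppose $\dot x=\mu[X(x)+E]$ for a constant $\mu>0$, and write $E=(E_0,E_1)\in\R\times\R^p$. In the time $d\tau=\mu\rho^D\,dt$,
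\begin{equation}\label{eq:blow}
\frac{1}{\rho}\frac{d\rho}{d\tau}=f+\frac{E_0}{\rho^{D+1}},\qquad
\frac{dz}{d\tau}=g+\frac{E_1-E_0z}{\rho^{D+1}}.
\end{equation}
Thus \eqref{eq:run} holds if $\|E\|$ is a small enough multiple of $\rho^{D+2}$. In variant S, the point $x^\sharp=\rho^\sharp(1,z^\sharp)$ is a zero of $X$ with Hurwitz Jacobian.

\subsection{Part II -- Writing the Machine into the Rewards}

Let $d=1+2q$. Write $\theta=(b,w,v)\in\R\times\R^q\times\R^q$, and put $\thO=(\ln2,0,0)$ and $M=2G+5$. The \emph{jet} of a function will mean its Taylor polynomial of degree $M$ at $\thO$, with the constant term removed.

\begin{lemma}[Sigmoids Span All Jets]\label{lem:jets}
For $\phi\in\Z^d$, all Taylor coefficients of $\theta\mapsto\sig(\theta^\top\phi)$ at $\thO$ are rational. There is a finite set $\Phi\subset\Z^d$ for which the jets of these functions form a basis of the space of all jets.
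\end{lemma}

\paragraph{The chain.}
Arrange the states on a cycle and let
\[
P(s,s')=\tfrac12\mathbf{1}\{s'=s+1\}+\tfrac1{2S}.
\]
Then $\nu$ is uniform. The cycle is made of the following blocks, each followed by a \emph{blank} state with feature $0$ and reward $0$.
\begin{itemize}
\item For each $j\le q$, two consecutive \emph{coupling} states with reward $0$. Their features are the unit vectors of $w_j$ and $v_j$, in this order.
\item For each $\phi\in\Phi$, one state with feature $\phi$. Its reward is chosen below.
\item For each coordinate $i\le d$ and each sign, one \emph{steering} state. Its feature is the $i$-th unit vector and its reward is $\pm2$. These states are needed only in Section~\ref{sec:rate}.
\end{itemize}
At a blank state $V_\theta=1/2$ and $\nabla V_\theta=0$. Every non-blank state is followed by a blank one, except the first state of each coupling block. Writing $\langle\cdot\rangle$ for the average over states, we get
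\begin{equation}\label{eq:h}
h(\theta)=\nabla W(\theta)+\frac{\gamma}{2S}\sum_{j=1}^q\Big[\sig(v_j)-\frac12\Big]\nabla\sig(w_j),
\end{equation}
where
\[
W(\theta)=\langle rV_\theta\rangle+\frac\gamma4\langle V_\theta\rangle+\frac\gamma4\langle V_\theta\rangle^2-\frac12\langle V_\theta^2\rangle .
\]
The sum in \eqref{eq:h} is the only part of $h$ that is not a gradient. It comes from bootstrapping, and it lets $v$ drive $w$ without a reaction on $v$.

\paragraph{The rewards.}
Let $\kappa\in(0,1)$ be rational. By Lemma~\ref{lem:jets}, there is a unique choice of rewards on the states of $\Phi$ for which the jet of $W$ is
\begin{equation}\label{eq:Wk}
W_\kappa(\theta)=-\tfrac12(b-\ln2)^2-\tfrac12\|v-\kappa^2X(w/\kappa)\|^2 .
\end{equation}
These rewards solve a rational linear system whose matrix does not depend on $\kappa$. Hence they are rational and of size $O(\kappa^{-2G})$. The two variants of $X$ give $\rS$ and $\rO$.

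The potential $W_\kappa$ pulls $v$ towards $\kappa^2X(w/\kappa)$, and the coupling term then moves $w$ in that direction. Accordingly, we use the coordinates
\[
x=w/\kappa=\rho\,(1,z),\qquad y=(y_b,y_v)=\big((b-\ln2)/\kappa^2,\ v/\kappa^2-X(x)\big).
\]
Let $\mathcal{O}_c$ be the set of $\theta$ for which $(\rho,z)$ satisfies the inequalities \eqref{eq:start} and $\|y\|<\sqrt\kappa\,\rho^{D+2}$.

\begin{lemma}[The Forced Limiting ODE]\label{lem:ode}
For all small enough $\kappa$ the following holds. The ODE for $\rS$ has an exponentially stable equilibrium $\thS$ whose coordinate $w_1$ exceeds $2.5\kappa$. For either reward vector, let $\theta(t)$, $t\ge0$, be locally Lipschitz, with $\theta(0)\in\mathcal{O}_c$ and
\begin{equation}\label{eq:force}
\|\dot\theta(t)-h(\theta(t))\|\le\kappa^5(\rho_c/2)^{D+2}(1+t)^{-1-2/D}\quad\text{almost everywhere}.
\end{equation}
Then $\theta(t)$ is bounded, and $w_1(t)\le\kappa$ for $t\le T_c$. If $T_c=\infty$, then $\theta(t)\to\thO$. If $T_c<\infty$, then $\theta(t)\to\thS$ for $\rS$, and $w(t)$ does not converge for $\rO$.
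\end{lemma}

We fix such a $\kappa$ and set $\epsilon_0=\kappa$. This completes the definition of the two problems.

\subsection{Part III -- The Sampling Noise}

Let $t_n=\sum_{l<n}\alpha_l$.

\begin{lemma}[The Iterates Follow a Forced ODE]\label{lem:noise}
For each $n_0\ge1$ there is an event $\cG_{n_0}$ with $\Pr\{\cG_{n_0}\mid\cF_{n_0}\}\ge1-C/n_0$. On this event there is a locally Lipschitz path $\bar\theta$ such that, for all $n\ge n_0$ and $t\in(t_n,t_{n+1})$,
\[
\|\bar\theta(t_n)-\theta_n\|\le Cn^{-\eta},\qquad\|\dot{\bar\theta}(t)-h(\bar\theta(t))\|\le Cn^{-\eta}.
\]
The constant $C$ depends on $\alpha$, but not on $n_0$ or $\theta_{n_0}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
Consider the point with $x=\rho_c(1,z_c)$ and $y=0$. It is computable from $c$, and $\mathcal{O}_c$ contains the ball of radius $\rho_c^{D+2}/C$ about it. Hence there are an integer $K_0$ and a bounded computable sequence of rational points $\theta^{(c)}$ such that $\mathcal{O}_c$ contains the closed ball of radius $2K_0^{-(c+1)}$ about $\theta^{(c)}$.

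Work on $\cG_{n_0}$ and put $\theta(t)=\bar\theta(t_{n_0}+t)$. We have $1+t_{n+1}\le Cn^{1-\sigma}\ln(n+2)$. By \eqref{eq:eta} and Lemma~\ref{lem:noise}, there is therefore an $\eta'>0$ with
\[
(1+t)^{1+2/D}\|\dot\theta(t)-h(\theta(t))\|\le Cn_0^{-\eta'}\quad\text{for almost every }t\ge0.
\]
Recall that $\rho_c=\bar\rho\,1000^{-c}$. If $K$ is large enough, the hypotheses of the theorem thus imply \eqref{eq:force}. They also imply that $\theta(0)\in\mathcal{O}_c$, and that $\|\bar\theta(t_n)-\theta_n\|<\kappa/2$ for $n\ge n_0$.

Now apply Lemma~\ref{lem:ode}. The distance between $\theta_n$ and $\bar\theta(t)$ for $t\in[t_n,t_{n+1}]$ tends to $0$, so the iterates inherit the boundedness and the limiting behavior of the path. This gives (a). It also gives (c), because $\sig(w_j)$ is the value estimate at a coupling state. Finally, if $n_0\le n\le n_0+T_c/\alpha$, then $t_n-t_{n_0}\le T_c$. The coordinate $w_1$ of $\theta_n$ is then below $1.5\kappa$, which completes (b).
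\end{proof}

\section{Proof of Theorem~\ref{thm:rate}}\label{sec:rate}

We use the problem with rewards $\rS$. The first step is to show that the noise loads every program with a probability that has a computable positive lower bound.

\begin{lemma}[Loading a Program]\label{lem:load}
Given $\theta_0$ and $\alpha$, there is an integer $K_1\ge2K$ such that, with $n_c=K_1^{c+1}$,
\[
\Pr\{\|\theta_{n_c}-\theta^{(c)}\|\le K^{-(c+1)}\}\ge(2S^2)^{-n_c}\qquad\text{for all }c.
\]
\end{lemma}

\begin{proof}
In either sampling model, each sequence of $n$ samples with $s_l'=s_{l+1}$ has probability at least $(2S^2)^{-n}$. It is enough to find one that reaches the ball. Choose $s_0$ and $s_1$ arbitrarily. For $n\ge2$, take $i\equiv n\pmod d$. Let $s_n$ be the steering state for coordinate $i$ whose sign points from $\theta_{n-1}(i)$ towards $\theta^{(c)}(i)$.

At a steering state, the bracket in \eqref{eq:td} has the sign of the reward and magnitude in $[1,3]$. Only coordinate $i$ changes, so $\theta_n(i)=\theta_{n-1}(i)$ for $n\ge3$. That coordinate therefore moves towards its target by at most $\alpha_n$. It follows that the iterates are bounded, uniformly in $c$. Hence each move has length at least $\beta\alpha_n$, for a constant $\beta\in(0,1)$.

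An absolute error $E$ in coordinate $i$ thus becomes at most $\max\{E-\beta\alpha_n,\alpha_n\}$. For large $n$ we have $(2-\beta)\alpha_n\le2\alpha_{n+d}$. From then on, the inequality $E\le2\alpha_n$ passes from one update of the coordinate to the next. It must hold by a time independent of $c$, because $\sum_l\alpha_{n+ld}=\infty$. Hence $\|\theta_n-\theta^{(c)}\|\le Cn^{-3/4}$ for all $n\ge C$, and any large $K_1$ will do.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Let $p_c=\frac12(2S^2)^{-n_c}$. This is a decreasing computable sequence. If $T_c<\infty$, then Lemma~\ref{lem:load} and Theorem~\ref{thm:sim}(b) give
\begin{equation}\label{eq:low}
\Pr\{\cC,\ \|\theta_n-\thS\|>\epsilon_0\}\ge p_c\qquad\text{for }n_c\le n\le n_c+T_c/\alpha.
\end{equation}
In particular, $\Pr\{\cC\}>0$.

Let $(a_n)$ be a computable rate. Define $Q(j)$ as the least $n\ge n_{j^2}$ with $a_n\le p_{j^2}$. The function $\lceil\alpha\rceil Q$ is computed by some Turing machine, say the $e$-th. For $c_j=2^e(2j+1)$ we then have $\alpha Q(j)\le T_{c_j}<\infty$.

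Given $n$, let $j$ be the least index with $Q(j)\ge n$. If $n$ is large then so is $j$, and $c_j\le(j-1)^2$. Since $n>Q(j-1)$,
\[
n_{c_j}\le n_{(j-1)^2}\le n\le T_{c_j}/\alpha,\qquad a_n\le p_{(j-1)^2}\le p_{c_j}.
\]
Apply \eqref{eq:low} with $c=c_j$, and divide by $\Pr\{\cC\}\le1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
For (a), we may assume that $F$ is strictly increasing. Let $a_n=2/j$, where $j\ge1$ is least with $F(j)\ge n$. For large $j$, the conditional error probability at time $F(j)$ exceeds $1/j$, as required. For (b), apply the theorem to the rate $a_n/\epsilon_0^2$.

For (c), recall that $\thS$ is exponentially stable. A forced solution that starts close to it, and whose forcing is uniformly small and tends to $0$, converges to it. By Lemma~\ref{lem:noise}, there is thus a ball about $\thS$, of radius below $\epsilon_0$, such that $\Pr\{\cC\mid\cF_n\}\ge1-C/n$ whenever $\theta_n$ lies in it. We may take $C$ to be an integer, large enough that this holds for all $n\ge1$.

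Choose a computable continuous function $\chi:\R^d\to[0,1]$ that is supported in this ball and equals $1$ near $\thS$. Then
\[
\Pr\{\cC,\ \|\theta_n-\thS\|>\epsilon_0\}\le b_n:=\Pr\{\cC\}-(1-C/n)\,\E\chi(\theta_n),
\]
and $b_n\to0$ by Fatou's lemma. The expectation is a finite sum that is computable from $n$.

Suppose $\Pr\{\cC\}$ were computable. We could then compute rationals $\hat b_n\in(b_n,b_n+1/n)$. For an integer $A>1/\Pr\{\cC\}$, the sequence $a_n=A\min_{1\le l\le n}\hat b_l$ would be a computable rate. It equals $A\hat b_n$ infinitely often, and at those times it exceeds the conditional error probability. This contradicts Theorem~\ref{thm:rate}.
\end{proof}

\section{Discussion}

Finitely many states, fast mixing, bounded data, a smooth approximator and exponential stability of the limit do not together imply any computable rate for TD(0). A finite sample theorem for a class of approximators that contains the logistic neuron must assume something more. Our results do not rule out a theory for ODEs with a single, globally attracting equilibrium, which is the other case proposed in \cite{dalal}.

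The construction has limitations. The rewards are large and exactly tuned, so that $\thO$ is a highly degenerate equilibrium. We say nothing about generic rewards or about realizable value functions. We control the ODE only near $\thO$, and do not claim that the iterates converge almost surely. We also do not treat $\sigma\le3/4$, or networks with trained hidden layers.

Bootstrapping enters the construction through the non-gradient term in \eqref{eq:h}, and an arbitrarily small positive discount factor suffices. When $\gamma=0$ or the chain is reversible, the limiting ODE is a gradient flow and our argument does not apply. Whether a computable rate always exists in that case is a natural next question.

\begin{thebibliography}{99}\small
\bibitem{as} E. Abbe and C. Sandon. On the universality of deep learning. \emph{NeurIPS}, 2020.
\bibitem{al} A. Agazzi and J. Lu. Temporal-difference learning with nonlinear function approximation: lazy training and mean field regimes. arXiv:1905.10917.
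\bibitem{afp} G. P. Andrade, R. Frongillo and G. Piliouras. No-regret learning in games is Turing complete. arXiv:2202.11871.
\bibitem{bmp} A. Benveniste, M. M\'etivier and P. Priouret. \emph{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.
\bibitem{brs} J. Bhandari, D. Russo and R. Singal. A finite time analysis of temporal difference learning with linear function approximation. \emph{COLT}, 2018.
\bibitem{bb} D. Brandfonbrener and J. Bruna. Geometric insights into the convergence of nonlinear TD learning. \emph{ICLR}, 2020.
\bibitem{branicky} M. S. Branicky. Universal computation and other capabilities of hybrid and continuous dynamical systems. \emph{Theoret. Comput. Sci.} 138, 1995.
\bibitem{cai} Q. Cai, Z. Yang, J. D. Lee and Z. Wang. Neural temporal-difference and Q-learning provably converge to global optima. arXiv:1905.10027.
\bibitem{cmp} R. Cardona, E. Miranda and D. Peralta-Salas. Turing universality of the incompressible Euler equations and a conjecture of Moore. \emph{Int. Math. Res. Not.}, 2022.
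\bibitem{cmz} Z. Chen, S. T. Maguluri and M. Zubeldia. Concentration of contractive stochastic approximation: additive and multiplicative noise. arXiv:2303.15740.
\bibitem{dalal} G. Dalal, B. Sz\"or\'enyi, G. Thoppe and S. Mannor. Finite sample analyses for TD(0) with function approximation. \emph{AAAI}, 2018. arXiv:1704.01161.
\bibitem{gcb} D. S. Gra\c{c}a, M. L. Campagnolo and J. Buescu. Computability with polynomial differential equations. \emph{Adv. Appl. Math.} 40, 2008.
\bibitem{gz} D. S. Gra\c{c}a and N. Zhong. An analytic system with a computable hyperbolic sink whose basin of attraction is non-computable. \emph{Theory Comput. Syst.} 57, 2015.
\bibitem{lo} W.-C. Lee and F. Orabona. A single stepsize suffices for unprojected linear TD(0): simultaneous robust and fast rates via Polyak--Ruppert averaging. arXiv:2606.24981.
\bibitem{minsky} M. L. Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.
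\bibitem{moore} C. Moore. Unpredictability and undecidability in dynamical systems. \emph{Phys. Rev. Lett.} 64, 1990.
\bibitem{ollivier} Y. Ollivier. Approximate temporal difference learning is a gradient descent for reversible policies. arXiv:1805.00869.
\bibitem{polacik} P. Pol\'a\v{c}ik. High-dimensional $\omega$-limit sets and chaos in scalar parabolic equations. \emph{J. Differential Equations} 119, 1995.
\bibitem{ski} H. Settai, T. Kozuno and S. Ito. On the convergence of semi-gradient TD: a mean field perspective. arXiv:2610.20014.
\bibitem{sy} R. Srikant and L. Ying. Finite-time error bounds for linear stochastic approximation and TD learning. \emph{COLT}, 2019.
\bibitem{tb} G. Thoppe and V. Borkar. A concentration bound for stochastic approximation via Alekseev's formula. \emph{Stochastic Systems} 9, 2019.
\bibitem{tvr} J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. \emph{IEEE Trans. Automat. Control} 42, 1997.
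\bibitem{vyugin} V. V. V'yugin. Effective convergence in probability and an ergodic theorem for individual random sequences. \emph{Theory Probab. Appl.} 42, 1997.
\bibitem{zhang} Y. Zhang, Q. Cai, Z. Yang, Y. Chen and Z. Wang. Can temporal-difference and Q-learning learn representation? A mean-field theory. arXiv:2006.04761.
\end{thebibliography}

\appendix

\section{Construction of the Machine}

\begin{proof}[Proof of Lemma~\ref{lem:machine}]
We design a smooth system, replace it by a polynomial one, and then follow a perturbed path.

\medskip\noindent\emph{Step 1: the smooth system.}
Let
\[
z=(\ell_1,\ell_2,\zeta_0,\dots,\zeta_k,u_1,\dots,u_k),\qquad \ell_i,u_j\in\R,\quad\zeta_j\in\R^2,
\]
so that $p=3k+4$. Along a path, let $\psi_j\in\R$ be a continuous choice of the polar angle of $\zeta_j$. The registers $\ell_1$ and $\ell_2$ hold the current and the next instruction, and $\psi_0$ is a clock. A value $m_j$ of counter $j$ is represented by $\psi_j\approx2\pi m_j$ and $u_j\approx e^{-\psi_j}$. The angle makes the increments exact, while $u_j$ permits the test for zero. The point $z_c$ has $\ell_1=\ell_2=1$, all $\zeta_j=(1,0)$, $u_1=e^{-2\pi c}$, and $u_j=1$ for $j>1$.

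Choose smooth functions $F(\ell,u)\in[0,L]$ and $\Delta_j(\ell)$ as follows. If $|\ell-i|\le1/3$ for a label $i$, then $\Delta_j$ is the change that instruction $i$ makes to counter $j$, and $F$ is the next label. A test of counter $j$ reads ``zero'' if $u_j\ge1/2$ and ``nonzero'' if $u_j\le1/4$; in between, $F$ is interpolated. For $i=0$, put $F=0$ and $\Delta_j=0$ for all $u$.

Let $B_1,B_2,B_3\ge0$ be smooth and $2\pi$-periodic, with integral $1$ over a period, and with $B_i$ supported in $(i,i+1)+2\pi\Z$. Fix $\Gamma$ with $2(L+1)e^{-\Gamma/2}\le1/20$. On the compact set
\[
\cK=\{\ell_1,\ell_2\in[-2,L+2],\ \ 1/2\le\|\zeta_j\|\le2,\ \ |u_j|\le2\},
\]
define the rates
\begin{align*}
\Omega_0&=1, & \Omega_j&=2\pi B_2(\psi_0)\Delta_j(\ell_1)-\Gamma B_3(\psi_0)\sin\psi_j\quad(j\ge1),\\
\Lambda_2&=-\Gamma B_1(\psi_0)\,[\ell_2-F(\ell_1,u)], & \Lambda_1&=-\Gamma B_3(\psi_0)\,[\ell_1-\ell_2].
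\end{align*}
These are functions of $z$, since they are periodic in the angles. Extend them smoothly to $\R^p$ with compact support. With $J$ the rotation by $\pi/2$, let $g_0$ be the vector field
\begin{equation}\label{eq:g0}
\ell_i'=\Lambda_i,\qquad\zeta_j'=\Omega_jJ\zeta_j\quad(j\ge0),\qquad u_j'=-\Omega_ju_j\quad(j\ge1).
\end{equation}
Whatever the rates are, a field of this form conserves $\|\zeta_j\|$ and $u_je^{\psi_j}$.

In variant S, let $g_\infty(z)=-z$. In variant O, change its $\zeta_0$ component to a bounded smooth function that equals $J\zeta_0+(1-\|\zeta_0\|)\zeta_0$ for $1/2\le\|\zeta_0\|\le2$. Let $\chi$ be smooth with values in $[0,1]$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Let $f_0$ be smooth with values in $[-4,1]$, equal to $1$ on $(-\infty,1/3]$ and to $-4$ on $[2/3,\infty)$. Put
\[
f^\circ=[1-\chi(2\rho)]f_0(\ell_1)+\chi(2\rho)(3-\rho),\qquad
g^\circ=[1-\chi(\rho)]g_0+\chi(\rho)g_\infty .
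\]
Let $C_0$ bound both $\|g_0\|$ and the modified component of $g_\infty$. Set $R=\max_\cK\|z\|+C_0+5$.

\medskip\noindent\emph{Step 2: the polynomial system.}
All approximations here are by polynomials with rational coefficients, to within $\eps$ in the $C^1$ norm on $[0,4]\times\{\|z\|\le R\}$. Approximate the rates $\Lambda_i,\Omega_j$ and insert them in \eqref{eq:g0} to obtain $\hat g_0$. Let $f$ approximate $f^\circ$, and let $\hat g_1$ approximate the smooth function $\chi(\rho)(g_\infty-g_0)/\rho$. Put $g=\hat g_0+\rho\hat g_1$.

Then $(f,g)$ is within $O(\eps)$ of $(f^\circ,g^\circ)$ in $C^1$. Implied constants in this proof depend only on the choices in Step~1. We take $\eps$ and $\bar\rho$ small in terms of them. While $\rho\le1$, a path obeying \eqref{eq:run} satisfies $\|z'-\hat g_0(z)\|\le2\eps\rho$. If also $z\in\cK$, then
\begin{equation}\label{eq:drift}
\begin{gathered}
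\ell_i'=\Lambda_i+O(\eps),\qquad\psi_j'=\Omega_j+O(\eps),\\
\big|\,\|\zeta_j\|'\,\big|\le2\eps\rho,\qquad|(u_je^{\psi_j})'|\le10\,\eps\rho\,e^{\psi_j}.
\end{gathered}
\end{equation}
The last two bounds carry the factor $\rho$ because $\hat g_0$ has the exact form \eqref{eq:g0}.

\medskip\noindent\emph{Step 3: one instruction.}
Say that the path is \emph{ready} for a configuration $(i,m_1,\dots,m_k)$ if
\[
\operatorname{dist}(\psi_0,2\pi\Z)\le\tfrac1{10},\quad|\ell_1-i|\le\tfrac1{10},\quad\ell_2\in[-1,L+1],\quad|\psi_j-2\pi m_j|\le\tfrac1{10}\ \ (j\ge1).
\]
Lift $\psi_1(0)$ near $2\pi c$ and the other angles near $0$. By \eqref{eq:start}, the path is then ready for the initial configuration at time $0$. Assume for now that
\begin{equation}\label{eq:health}
\rho\le1/2,\qquad\big|\,\|\zeta_j\|-1\big|\le\tfrac1{10},\qquad|u_je^{\psi_j}-1|\le\tfrac1{10}.
\end{equation}
Suppose the path is ready for $(i,m)$, and let $(i^+,m^+)$ be the next configuration of $\cU$. A \emph{cycle} ends when $\psi_0$ completes its turn at the next multiple of $2\pi$. Since $\psi_0'=1+O(\eps)$, it lasts between $6$ and $7$ time units. We may use $\psi_0$ as time at the cost of further $O(\eps)$ errors. Outside the following three phases, $\ell_1,\ell_2$ and $\psi_1,\dots,\psi_k$ change by $O(\eps)$.
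\begin{itemize}
\item While $B_1$ is active, $\ell_1$ and $\psi_j$ are within $1/5$ of $i$ and $2\pi m_j$. Hence $u_j\ge0.9e^{-1/5}>1/2$ if $m_j=0$, and $u_j\le1.1e^{1/5-2\pi}<1/4$ otherwise. So $F=i^+$, and the phase ends with $|\ell_2-i^+|\le(L+1)e^{-\Gamma}+O(\eps)$.
\item While $B_2$ is active, $\psi_j$ advances by $2\pi(m_j^+-m_j)+O(\eps)$.
\item While $B_3$ is active, $\ell_1$ is drawn to $\ell_2$ and $\psi_j$ to $2\pi m_j^+$. We have $|\sin a|\ge|a|/2$ for $|a|\le1/3$. So the phase ends with $|\ell_1-i^+|\le2(L+1)e^{-\Gamma}+O(\eps)$ and $|\psi_j-2\pi m_j^+|\le e^{-\Gamma/2}+O(\eps)$.
\end{itemize}
Thus the cycle ends ready for $(i^+,m^+)$. During it, $\ell_1$ stays within $1/3$ of the interval between $i$ and $i^+$. Likewise, $\psi_j$ stays within $1/3$ of the interval between $2\pi m_j$ and $2\pi m_j^+$. In particular $0<u_j\le1.1e^{1/3}<2$, and the path stays in the interior of $\cK$.

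\medskip\noindent\emph{Step 4: the whole computation.}
Consider the first $T_c$ cycles, up to the first time that \eqref{eq:health} fails. In a cycle that does not lead to label $0$, we have $\ell_1\ge2/3$, and so $\rho'/\rho\le-3$. In the one cycle that may lead to $0$, we have $\rho'/\rho\le2$. A counter grows by at most $1$ per cycle. Therefore
\[
\rho(\tau)\le C\rho_ce^{-3\tau},\qquad e^{\psi_j(\tau)}\le Ce^{2\pi c+2\tau}\quad(j\ge1).
\]
Since $e^{2\pi}<1000$, we have $\rho_ce^{2\pi c}\le\bar\rho$. By \eqref{eq:start}, both $\|\zeta_j\|$ and $u_je^{\psi_j}$ start within $C\bar\rho$ of $1$. Integrating \eqref{eq:drift} shows that they remain within $C\bar\rho$ of $1$. Also $\rho\le C\bar\rho$.

For small $\bar\rho$, it follows that \eqref{eq:health} does not fail during these cycles. Hence $\rho\le1/2$ for $\tau\le T_c$, and (a) holds.

\medskip\noindent\emph{Step 5: after halting.}
The path is now ready for some $(0,m)$. For label $0$, Step~3 needs only $\rho\le1$, $|u_j|\le2$ and $1/2\le\|\zeta_j\|\le2$. While these hold, it gives $|\ell_1|\le1/3$ and $|\psi_j-2\pi m_j|\le1/3$. Then $f^\circ\ge1$, so $\rho'/\rho\ge1/2$ and $\int\rho\,d\tau\le2$ over this stage.

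By \eqref{eq:drift}, the quantities $\|\zeta_j\|$ and $u_je^{\psi_j-2\pi m_j}$ change by $O(\eps)$. The latter starts in $(0,1.1]$, so $|u_j|\le1.2e^{1/3}<2$. The path thus stays in $\cK$ until $\rho$ reaches $1$, which takes finite time.

From then on, $\rho'/\rho=3-\rho+O(\eps)$. So $\rho$ reaches $2$ within one time unit and remains in $[2,3.5]$. During that unit, $\|z\|$ grows by at most $C_0+1$. Afterwards $z'=g_\infty(z)+O(\eps)$, so the norm of the damped coordinates decreases unless it is $O(\eps)$.

In variant O, once $\rho\ge1$ we have $\|\zeta_0\|'=\chi(\rho)(1-\|\zeta_0\|)\|\zeta_0\|+O(\eps)$. Hence $\|\zeta_0\|$ stays in $[1/2,2]$, and $\psi_0'=1+O(\eps)$ once $\rho\ge2$. This proves (c). It also gives $\|z\|\le R-1$ in both variants.

In variant S, the smooth field is $(\rho(3-\rho),-z)$ on the convex set $[2,4]\times\{\|z\|\le R\}$. Its Jacobian there is diagonal, with entries at most $-1$. The field $(\rho f,g)$ therefore has a zero $(\rho^\sharp,z^\sharp)$ within $O(\eps)$ of $(3,0)$, and the symmetric part of its Jacobian is at most $-\frac12I$ on that set. By \eqref{eq:run}, the distance $E$ from the path to this zero satisfies $E'\le-E/2+C\eps'$. This proves (b).
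\end{proof}

\section{Supplementary Material for Parts II and III}

\begin{proof}[Proof of Lemma~\ref{lem:jets}]
For a multi-index $a$, the Taylor coefficient of $(\theta-\thO)^a$ is $\phi^a\sig^{(|a|)}(\phi_1\ln2)/a!$. It is rational, because $\sig'=\sig\,(1-\sig)$ and $\sig(l\ln2)=2^l/(1+2^l)$.

If the jets did not span, there would be numbers $c_a$, not all zero, with
\[
\sum_{1\le|a|\le M}c_a\,\phi^a\sig^{(|a|)}(\phi_1\ln2)=0\qquad\text{for all }\phi\in\Z^d.
\]
For $j\ge1$, we have $\sig^{(j)}(x)=(-1)^{j+1}e^{-x}+O(e^{-2x})$ as $x\to\infty$. Multiply the relation by $2^{\phi_1}$ and let $\phi_1\to\infty$, keeping the other coordinates fixed. The polynomial $\sum_a(-1)^{|a|+1}c_a\phi^a$ tends to $0$, so it vanishes for every $\phi_1$. It thus vanishes on $\Z^d$, and every $c_a$ is zero. Hence the jets span, and we extract a basis.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ode}]
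Implied constants in this proof do not depend on $\kappa$ or $c$. Let $\mu=\kappa\gamma/(32S)$.

\medskip\noindent\emph{Step 1: the ODE in the coordinates $(x,y)$.}
Restrict $(x,y)$ to a bounded set and put $\varrho=\|(x,y)\|$. Then $\|\theta-\thO\|=O(\kappa\varrho)$. The function $W-W_\kappa$ has zero jet, and its derivatives of order $M+1$ are $O(\kappa^{-2G})$. As $M=2G+5$, its gradient is $O(\kappa^5\varrho^M)$ and its Hessian is $O(\kappa^4)$. Its contribution to the equations for $(x,y)$ is therefore $O(\kappa^3\varrho^M)$, with Jacobian $O(\kappa^3)$.

Next, $[\sig(v_j)-\frac12]\sig'(w_j)=\frac1{16}v_j[1+O(v_j^2+w_j^2)]$. Write $X'$ for the Jacobian of $X$. From \eqref{eq:h} and \eqref{eq:Wk}, the limiting ODE is
\begin{equation}\label{eq:xy}
\begin{aligned}
\dot x&=\mu\,[I+O(\kappa^2\varrho^2)]\,[X(x)+y_v]+\kappa^2X'(x)^\top y_v+O(\kappa^3\varrho^M),\\
\dot y&=-y-(0,\,X'(x)\dot x)+O(\kappa^3\varrho^M).
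\end{aligned}
\end{equation}
A forcing term $e(t)$ in the equation for $\theta$ adds $O(\kappa^{-2}\|e(t)\|)$ to each line.

\medskip\noindent\emph{Step 2: the path runs the machine.}
Consider the strict inequalities
\begin{equation}\label{eq:boot}
0<\rho<4,\qquad\|z\|<R,\qquad\|y\|<\sqrt\kappa\,\rho^{D+2},\qquad\rho^{-D}<(2/\rho_c)^D(1+t).
\end{equation}
They hold at $t=0$. Up to their first failure, \eqref{eq:force} gives $\|e(t)\|\le\kappa^5\rho^{D+2}$. Also $\varrho=O(\rho)$, $X=O(\rho^{D+1})$ and $X'=O(\rho^D)$. Since $M\ge D+2$ and $D\ge1$, equation \eqref{eq:xy} yields
\[
\dot x=\mu\,[X(x)+O(\sqrt\kappa\,\rho^{D+2})],\qquad\dot y=-y+O(\kappa\rho^{D+2}).
\]
In particular $\dot\rho=O(\kappa\rho^{D+1})$. We check that no inequality in \eqref{eq:boot} can fail when $\kappa$ is small.
\begin{itemize}
\item The derivative of $\rho^{-D}$ is $O(\kappa)$, which is less than $1$. So the last inequality persists, and $\rho$ stays positive.
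\item The vector $\tilde y=y/\rho^{D+2}$ satisfies $\dot{\tilde y}=-[1+O(\kappa)]\tilde y+O(\kappa)$. So its norm cannot reach $\sqrt\kappa$.
\item By \eqref{eq:blow}, condition \eqref{eq:run} holds with $\eps'=O(\sqrt\kappa)\le\eps$. Lemma~\ref{lem:machine} then gives $\rho\le3.5$ and $\|z\|\le R-1$.
\end{itemize}
Hence \eqref{eq:boot} holds for all $t$, and the path is bounded. The last inequality shows that $\tau=\int\mu\rho^D\,dt\to\infty$. Moreover $d\tau/dt\le1$ while $\rho\le1$, so $w_1=\kappa\rho\le\kappa$ for $t\le T_c$. The claims for $T_c=\infty$ and for $\rO$ now follow from parts (a) and (c) of Lemma~\ref{lem:machine}.

\medskip\noindent\emph{Step 3: the stable equilibrium.}
Let $r=\rS$. If $T_c<\infty$, then by Lemma~\ref{lem:machine}(b) the path eventually stays within $O(\sqrt\kappa)$ of $(x^\sharp,0)$. On a fixed neighborhood of that point, \eqref{eq:xy} reads
\[
\dot x=\mu\,[X(x)+y_v+O(\kappa)],\qquad\dot y=-y+O(\kappa),
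\]
with both errors bounded in $C^1$. The map $(x,y)\mapsto(X(x)+y_v,-y)$ has a nondegenerate zero at $(x^\sharp,0)$. So the ODE has an equilibrium $\thS$, with coordinates $(x^*,y^*)$ within $O(\kappa)$ of that point. Its coordinate $w_1$ exceeds $2.5\kappa$.

Since $X'(x^\sharp)$ is Hurwitz, there are an inner product $\langle\cdot,\cdot\rangle_*$ and a $\lambda>0$ such that $\langle a,X'(x)a\rangle_*\le-\lambda\|a\|_*^2$ for all $a$ and all $x$ in a fixed ball about $x^\sharp$. Put $E_x=\|x-x^*\|_*$ and $E_y=\|y-y^*\|$. Near $(x^\sharp,0)$, for small $\kappa$,
\[
\dot E_x\le-\tfrac12\mu\lambda E_x+C\mu E_y+C\kappa^{-2}\|e\|,\qquad
\dot E_y\le-\tfrac12E_y+C\mu E_x+C\kappa^{-2}\|e\|.
\]
With this $C$, let $E=E_x+\frac{\lambda}{4C}E_y$. For small $\kappa$ we get $\dot E\le-\frac14\mu\lambda E+O(\kappa^{-2}\|e\|)$. Taking $e=0$ shows that $\thS$ is exponentially stable. Along our path $e(t)\to0$, so $\theta(t)\to\thS$.
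\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
In both sampling models, $(\xi_n)$ is a finite irreducible Markov chain with stationary law $\pi$. Let $\mathsf{Q}$ be its transition matrix. For each pair $\xi$, solve the Poisson equation $U-\mathsf{Q}U=\mathbf{1}_{\{\xi\}}-\pi(\xi)$. Then
\begin{align*}
Z_n(\xi)&:=\sum_{l\ge n}\alpha_l\,[\mathbf{1}\{\xi_l=\xi\}-\pi(\xi)]\\
&=\sum_{l\ge n}\alpha_l\,[U(\xi_{l+1})-\mathsf{Q}U(\xi_l)]+\sum_{l\ge n}\alpha_l\,[U(\xi_l)-U(\xi_{l+1})].
\end{align*}
The last sum is $O(\alpha_n)$, by summation by parts. The one before it is the limit of a martingale with increments $O(\alpha_l)$, and $\sum_{l\ge n}\alpha_l^2=O(n^{1-2\sigma})$. For $n\ge n_0$, the Azuma--Hoeffding inequality gives
\[
\Pr\{|Z_n(\xi)|>n^{-\eta}\mid\cF_{n_0}\}\le C\exp(-n^{2\sigma-1-2\eta}/C).
\]
Let $\cG_{n_0}$ be the event that $|Z_n(\xi)|\le n^{-\eta}$ for all $\xi$ and all $n\ge n_0$. Since $2\sigma-1-2\eta>0$, a union bound gives the claimed probability.

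Define $\bar\theta(t_n)=\theta_n+\sum_\xi Z_n(\xi)H(\theta_n,\xi)$, and interpolate linearly. From \eqref{eq:td} and the definition of $Z_n$,
\[
\bar\theta(t_{n+1})-\bar\theta(t_n)=\alpha_nh(\theta_n)+\sum_\xi Z_{n+1}(\xi)\,[H(\theta_{n+1},\xi)-H(\theta_n,\xi)].
\]
Recall that $H$ is bounded and Lipschitz. On $\cG_{n_0}$, the last sum is thus $O(\alpha_nn^{-\eta})$, and $\|\bar\theta(t)-\theta_n\|=O(n^{-\eta}+\alpha_n)=O(n^{-\eta})$ for $t\in[t_n,t_{n+1}]$. Dividing the last display by $\alpha_n$ and using that $h$ is Lipschitz gives the bound on $\dot{\bar\theta}-h(\bar\theta)$.
\end{proof}

\end{document}
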